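# Minimum Long-Run Backlog in Wireless Networks with Unknown Stationary Ergodic Inputs and a Load Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider centralized routing and power allocation in a multi-hop wireless network with finitely many channel states. Neely, Modiano, and Rohrs showed that, for *iid* inputs with finite second moments, a backpressure policy that knows no statistics keeps the average backlog below a bound of order $1/\epsilon$, where $\epsilon$ measures the distance to the boundary of the capacity region. We replace this bound by the exact optimum and remove the independence assumption. Our result covers every stationary ergodic input that has a *margin*, meaning that some policy, possibly with knowledge of the future, could keep the mean backlog finite if a small constant load were added at every queue. For all such inputs, one policy that knows no statistics keeps the long-run average backlog at or below the least value that causal policies designed for the input law can guarantee from every initial backlog. No Markov or mixing assumption is made, and no rate of convergence is claimed. We also show, on a three-node network, that no policy has this guarantee if the margin is replaced by the weaker requirement that the rates be interior to the capacity region and the optimum be finite.

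## I. INTRODUCTION

Wireless networks carry bursty traffic over channels that fade and change as users move. These effects have memory, and a controller can use that memory to reduce delay. For example, it can withhold data from a relay that is about to lose its link. In practice, however, the laws governing traffic and channels are unknown, and they need not be Markov of any order. It is therefore important to understand how much delay a controller must accept for not knowing them.

In this paper, we study this question in the model of Neely, Modiano, and Rohrs [1]. A network of $N$ nodes operates in slotted time. Every slot, a controller observes the channel state, allocates power, and routes data over the resulting links. The main theorem of [1] (Theorem 3 there) concerns the Dynamic Routing and Power Control (DRPC) policy. Suppose the inputs are *iid* and the rate matrix stays in the capacity region when $\epsilon$ is added to each entry. Then, for slots of unit length, DRPC satisfies

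$$\text{average total backlog}\le BN/\epsilon, \tag{1}$$

where $B$ depends on the second moments of the arrivals and on the maximum link rates. The bound holds from every initial backlog and requires no knowledge of the statistics.

Let $J^*$ be the smallest constant that could stand on the right of (1) if the causal policy were designed with full knowledge of the input law. We construct a single policy that achieves $J^*$, with probability 1 and in expectation, for every stationary ergodic input with a margin. This class contains the *iid* and Markov modulated inputs of [1], as well as inputs with long memory, such as quantized Rayleigh fading. The improvement over (1) is not only a matter of analysis: DRPC itself can exceed $J^*$ by an arbitrarily large factor.

Backpressure was introduced by Tassiulas and Ephremides [2]. Modifications that reduce its delay are developed in [3]. Optimal backlog scaling and heavy traffic optimality for classes of single-hop systems are established in [4-6], and finite-time minimax bounds in [7]. Neely [8] allows arbitrary sample paths and compares utility with that of a lookahead policy, but backlog there is bounded rather than minimized.

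The closest work aims at the minimum backlog itself. Liu, Xie, and Modiano [9] approach it, up to an error set by a truncation level, for Markovian networks with bounded jumps, under drift assumptions on the optimal policy. Bayesian regret bounds for parametrized countable-state Markov models are given in [10], and convergence to stationary points within a parametrized policy class is shown in [11]. In these works the observed state is a controlled Markov chain. Optimal decisions for unknown ergodic processes are developed in [12,13], but there the decisions do not affect a state. Losses with finite memory are treated in [14], and finite-alphabet systems of finite Markov order in [15]. In a queueing network, both the cost and the memory of past decisions are unbounded.

Several of our tools come from this literature. Falling back on a stabilizing policy above a threshold is used in [9,11]. Exponential weighting of quantized tables is used in [13], and holding a choice fixed over a long frame in [14]. Our counterexample follows the method of successively rarer modifications used by Bailey and Ryabko for prediction [16,17].

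Our contributions are the optimality theorem for ergodic inputs, the sample path analysis that controls the unbounded cost without any mixing assumption, and the proof that the margin cannot simply be dropped. To our knowledge, no earlier policy is known to attain the minimum backlog for inputs of this generality.

Section II describes the model, and Section III defines $J^*$ and the margin. In Section IV we construct the policy and prove the main theorem. Section V treats inputs without a margin.

## II. THE SYSTEM MODEL

Node $i$ keeps a queue $q=(i,c)$ for each destination $c\ne i$, so there are $D=N(N-1)$ queues. Their backlogs form the vector $U(t)$. For a vector $x$, we write $|x|$ for the sum of the absolute values of its entries, $\|x\|$ for its Euclidean norm, and $x^+$ for its entrywise positive part. The all-ones vector is $\mathbf 1$.

The *input* consists of arrival vectors $A(t)\ge0$ and channel states $S(t)$, the latter taking values in a finite set. We assume that $(A(t),S(t))$, $t\in\mathbb Z$, is stationary and ergodic, with finite rates $\lambda=\mathbb E A(0)$ and channel probabilities $\pi_S$. The network starts at time 0.

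As in [1], power matrices $P$ lie in a compact set $\Pi$, the link rates $\mu_{ab}(P,S)$ are upper semi-continuous in $P$, and data can be split continuously. A control decision is an *offer* $f=(f_{ab}^{(c)})$, with $a\neq b$ and $a\ne c$, from the compact set

$$\mathcal F(S)=\Big\{f\ge0:\ \text{for some }P\in\Pi,\ \ \sum_c f_{ab}^{(c)}\le\mu_{ab}(P,S)\text{ for all }(a,b)\Big\}.$$

This set need not be convex. We choose the unit of data so that $|f|\le1$ for every offer. For $q=(i,c)$, define

$$\mathrm{out}_q(f)=\sum_b f_{ib}^{(c)},\qquad \mathrm{in}_q(f)=\sum_a f_{ai}^{(c)},\qquad d(f)=\mathrm{out}(f)-\mathrm{in}(f).$$

A queue that holds less than it is asked to send sends everything it has, in proportion to the offers. The resulting *executed flow* $\tilde f\le f$ also lies in $\mathcal F(S)$, and

$$U(t+1)=U(t)-d(\tilde f(t))+A(t). \tag{2}$$

We also use the recursion in which shortfalls are filled with null bits:

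$$Q(t+1)=\big(Q(t)-\mathrm{out}(f(t))\big)^++\mathrm{in}(f(t))+A(t). \tag{3}$$

If $U(0)\le Q(0)$ and the offers are the same, then $U(t)\le Q(t)$ for all $t$, by induction. If $Q(0)=U(0)$ and (3) is driven by the executed flows, then $Q=U$. Both $|U|$ and $|Q|$ decrease by at most 1 per slot.

Let $\mathcal D(S)$ be the convex hull of $\{d(f):f\in\mathcal F(S)\}$. We call the rates *interior* if $\lambda+\epsilon\mathbf 1$ lies in the capacity region of [1] for some $\epsilon>0$. The randomized policy of [1, Section IV-B] then provides vectors $d_S\in\mathcal D(S)$ with

$$\sum_S\pi_S d_S=\lambda+\epsilon\mathbf 1. \tag{4}$$

In this notation, DRPC chooses an offer $f\in\mathcal F(S(t))$ that maximizes $\langle U(t),d(f)\rangle$. We break ties lexicographically.

## III. MINIMUM BACKLOG AND THE LOAD MARGIN

### A. Minimum Average Backlog

A policy is *causal* if its offer at time $t$ is a measurable function of $U(0)$, the states $S(0),\dots,S(t)$, the arrivals $A(0),\dots,A(t-1)$, and a random seed independent of the input.

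**Definition 1.** For an initial backlog $x$, let

$$J(x)=\inf\ \liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|U(s)|,\qquad J^*=\sup_{x\ge 0}J(x),$$

where the infimum is over all causal policies, including those designed for the input law and for $x$.

Thus $J^*$ is at most any bound on average backlog that holds for some causal policy from every initial state. In particular, $J^*\le BN/\epsilon$ under the hypotheses of (1). In Section IV-D we show that $J(x)=J^*$ for all $x$ in two common situations.

### B. Inputs with a Margin

For a general ergodic input, interior rates do not ensure a finite mean backlog, because bursts and outages can be too long. We use the following condition instead.

**Definition 2.** The input has *margin* $\eta>0$ if there is a sequence $d^*(t)\in\mathcal D(S(t))$, given by a fixed measurable function of the entire input shifted by $t$, such that

$$Y_q(t)=\sup_{s\le t}\ \sum_{j=s}^{t-1}\big(A_q(j)+\eta-d^*_q(j)\big) \tag{5}$$

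has finite mean for every queue $q$.

Here $Y_q$ is the stationary workload of a single queue, in the form given by Loynes [18]. The sequence $d^*$ may depend on the future, and it is used only in the analysis. Decreasing $\eta$ preserves the condition, so we assume $D\eta\le1$.

**Lemma 1.** (*Conditions for a Margin*) The input has a margin in each of the following cases.

(a) For some $\eta>0$, when the arrivals are raised to $A(t)+\eta\mathbf 1$, some policy started from the empty state has $\liminf_t\frac1t\sum_{s<t}\mathbb E|U(s)|<\infty$. This policy may know the entire input in advance.

(b) The rates are interior, the arrivals have finite second moments, and the input is *iid* or is modulated by a possibly hidden, irreducible, finite-state Markov chain.

(c) The rates are interior, the arrivals are bounded, and for each $\delta>0$ the following probability is summable over $t$: the probability that some empirical arrival rate or channel frequency over $t$ slots differs from its mean by more than $\delta$.

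*Proof:* See the Appendix. $\square$

Lemma 2(b) below shows that, if the input has margin $\eta$, then DRPC has finite average backlog for the arrivals $A(t)+(\eta/2)\mathbf 1$. Hence (a) is equivalent to having a margin.

## IV. AN OPTIMAL POLICY

We first analyze DRPC along individual sample paths. We then show that a countable family of simple rules contains nearly optimal members, and finally that a controller can do as well as each of them without knowing the statistics. Throughout Subsections A-C, the input has margin $\eta$.

### A. Lyapunov Drift on Sample Paths

Without independence, the conditional drift of $\|U\|^2$ need not be negative at large backlogs. We therefore measure the backlog relative to $Y$. Define

$$\Delta(t)=(U(t)-Y(t))^+,\qquad r(t)=\|\Delta(t)\|,\qquad b(t)=27+6|Y(t)|.$$

The sequence $b$ is stationary, ergodic, and integrable, and

$$r(t)\le|U(t)|\le|Y(t)|+\sqrt D\,r(t). \tag{6}$$

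Also define $C=\max\{1/(2\eta),\,6\sqrt D\}$ and

$$\beta(t)=\sup_{k\ge1}\frac1k\sum_{j=t-k}^{t-1}b(j),\qquad W(t)=|Y(t)|+\sqrt D\,\big(\beta(t)/\eta+5\big).$$

By the ergodic theorem, $W(t)$ is finite with probability 1.

**Lemma 2.** (*Sample Path Drift*)

(a) Under any policy, $r(t+1)\le r(t)+5$. If DRPC is used in slot $t$, then

$$r(t+1)^2\le r(t)^2-2\eta|U(t)|+b(t). \tag{7}$$

Suppose now that DRPC is used in slots $s,\dots,t-1$. With all sums taken over these slots:

(b) $2\eta\sum|U(j)|\le r(s)^2+\sum b(j)$.

(c) $\sum|U(j)|\le C\big[r(s)\min\{r(s),t-s\}+\sum b(j)\big]$.

(d) Either $|U(t)|\le W(t)$ or $\sum|U(j)|\ge\frac12(t-s)^{3/2}$.

*Proof:* By (5), $Y(t+1)\ge Y(t)+A(t)+\eta\mathbf 1-d^*(t)$. When this is subtracted from (2), the arrivals cancel:

$$\Delta(t+1)\le(\Delta(t)+v)^+,\qquad v=d^*(t)-d(\tilde f)-\eta\mathbf 1.$$

We have $\|v\|\le|v|\le5$, and every entry of $v$ has magnitude at most 3. This proves the first claim of (a). Since $0\le U-\Delta\le Y$, it also gives

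$$r(t+1)^2\le r(t)^2+2\langle\Delta,v\rangle+25\le r(t)^2+2\langle U,v\rangle+6|Y|+25.$$

Under DRPC, $\langle U,d^*-d(f)\rangle\le0$. Moreover, $d(f)-d(\tilde f)\le\mathrm{out}(f)-\mathrm{out}(\tilde f)$. The entries of the right side sum to at most 1 and vanish unless $U_q<1$. Hence $\langle U,v\rangle\le1-\eta|U|$, which proves (7). Summing (7) proves (b).

If $r(s)\le t-s$, then (c) follows from (b). Otherwise $r(j)\le6r(s)$ throughout the interval, and (c) follows from (6).

For (d), write $\beta=\beta(t)\ge1$. If $s\le i\le t$ and $r(j)>\beta/\eta$ for all $j\in[i,t-1]$, then (6) and (7) give

$$r(t)^2\le r(i)^2-2\beta(t-i)+\beta(t-i)\le r(i)^2-(t-i). \tag{8}$$

Suppose some $j\in[s,t-1]$ has $r(j)\le\beta/\eta$. Take the last such $j$ and apply (8) with $i=j+1$. Then $r(t)\le\beta/\eta+5$, so $|U(t)|\le W(t)$. If there is no such $j$, then (8) gives $|U(i)|\ge\sqrt{t-i}$ for every $i\in[s,t-1]$. Summing yields the second alternative. $\square$

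### B. Nearly Optimal Rules for Known Statistics

Fix a countable dense subset $\mathcal F_0(S)$ of each $\mathcal F(S)$. To *quantize at resolution* $p$ is to replace each arrival entry $a$ by $\min\{\lfloor2^pa\rfloor,4^p\}$.

A *table* of length $L$ specifies an offer in $\mathcal F_0(S(j))$ for each slot $j=0,\dots,L-1$ of a block. The offer is a function of the block's channel states through slot $j$ and of its arrivals before slot $j$, quantized at a fixed resolution. There are countably many tables.

Given a table and an integer $R$, let $Q(0),\dots,Q(L)$ follow (3) from $Q(0)=R\mathbf 1$, and put $\hat Q=\max_{j\le L}|Q(j)|$. Note that $J^*\le\mathbb Eb(0)/(2\eta)<\infty$ by Lemma 2(b).

**Lemma 3.** (*Approximation by Tables*) Let $0<\delta<1/4$ and $K_0=2(J^*+1)/\delta$. For every integer $R\ge1$ and every $\gamma>0$, there are a table of length $L\ge1/\gamma$ and an integer $M\ge R$ such that

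$$\frac1L\sum_{j<L}\mathbb E|Q(j)|\le\frac{J^*+2\delta}{1-2\delta},\qquad \mathbb E|Q(L)|\le K_0, \tag{9}$$

$$M\le\gamma L,\qquad \Pr[\hat Q>M]\le\gamma,\qquad M^2\Pr[\hat Q>M]\le\gamma L. \tag{10}$$

*Proof:* Since $J(R\mathbf 1)\le J^*$, some causal policy started from $R\mathbf 1$ has $\sum_{j<n}\mathbb E|U(j)|\le(J^*+\delta)n$ for arbitrarily large $n$. Fix such an $n$, and fix a value of the seed for which the inequality still holds.

The executed flow $\tilde f(j)\in\mathcal F(S(j))$ is then a bounded function of the history. By martingale convergence, its conditional expectation given the quantized history converges to it in $L^1$ as $p\to\infty$. Replace this conditional expectation by a point of $\mathcal F_0(S(j))$ whose distance from it is within $1/p$ of the infimum. This defines tables whose offers $g(j)$ converge to $\tilde f(j)$ in $L^1$. By (3),

$$|Q(j)-U(j)|\le2\sum_{i<j}|g(i)-\tilde f(i)|.$$

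Hence some table of length $n$ satisfies

$$\sum_{j<n}\mathbb E|Q(j)|\le(J^*+2\delta)n. \tag{11}$$

For large $n$, the interval $[(1-2\delta)n,(1-\delta)n]$ contains at least $\delta n/2$ integers. By (11), one of them, $L$, has $\mathbb E|Q(L)|\le K_0$. Truncating the table to length $L$ gives (9).

Under the untruncated table, $|Q|$ decreases by at most 1 per slot after reaching $\hat Q$. Since $n-L\ge\delta n$, we have $\sum_{j<n}|Q(j)|\ge\frac12\min\{\hat Q,\delta n\}^2$. Taking expectations,

$$\int_0^{\delta n}u\Pr[\hat Q>u]\,du\le(J^*+1)n.$$

For large $n$, the range of integration contains $[n^{0.6},n^{0.9}]$, on which $\int du/u=0.3\ln n$. Some $u$ in this interval therefore has

$$u^2\Pr[\hat Q>u]\le4(J^*+1)\,n/\ln n.$$

With $M=\lceil u\rceil$, all remaining requirements hold once $n$ is large enough. $\square$

A *rule* consists of a table of length $L$, integers $1\le R\le M$, and an offset $o\in\{0,\dots,L-1\}$. Its *blocks* are the intervals of $L$ slots that begin at times congruent to $o$ modulo $L$. A rule is applied over an interval of slots, called a *frame*, as follows.

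*Operation of a Rule:*

1) In each block that lies entirely in the frame and begins with $|U|\le R$, follow the table until the block ends or $|U|$ first exceeds $M$.

2) In all other slots, use DRPC.

Now divide time into frames with lengths $F_k\to\infty$. Suppose that at the start of frame $k$ the backlog is reset to an arbitrary vector, and let $r_k$ be the corresponding value of $r$. Put

$$\phi_k=r_k\min\{r_k,F_k\}.$$

Let $U^e$ be the backlog obtained by applying rule $e$ in every frame, with these resets.

**Theorem 1.** (*Nearly Optimal Rule for Known Statistics*) Suppose the stationary ergodic input has a margin, and let $\delta'>0$. With probability 1, there is a rule $e$ with the following property. For all frames and resets such that $\sum\phi_k=o(t)$,

$$\limsup_t\frac1t\sum_{s<t}|U^e(s)|\le J^*+\delta'.$$

Here $t$ runs over frame boundaries, and $\sum\phi_k$ is over the frames before $t$. Only the offset of $e$ depends on the sample path.

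*Proof:* Fix $0<\delta<1/4$. Choose $K\geq 1$, and then $R$, so that

$$C\,\mathbb E\big[b(0)1_{[b(0)>K]}\big]\le\delta,\qquad CK\big(\Pr[W(0)>R]+K_0/R\big)\le\delta.$$

This is possible because $K_0$ does not depend on $R$. Take a table and a threshold $M$ from Lemma 3. Let $Q_s$ and $\hat Q_s$ denote $Q$ and $\hat Q$ for a block beginning at time $s$. Define the stationary sequences

$$\xi(s)=(M+5)^2\,1_{[\hat Q_s>M]}+(M+5)|Q_s(L)|,$$

$$\chi(s)=2\cdot1_{[\hat Q_s>M]}+1_{[|Q_s(L)|>R]}+1_{[W(s+L)>R]},$$

$$\Xi(s)=\sum_{j<L}|Q_s(j)|+C\xi(s)+CKL\chi(s).$$

By (9), (10), and Markov's inequality,

$$\frac{\mathbb E\,\Xi(0)}{L}\le\frac{J^*+2\delta}{1-2\delta}+\delta+C\gamma(36+6K_0+2K). \tag{12}$$

Choose $\gamma$ so small that the last term is at most $\delta$ and $2CK/\sqrt L\le\delta$. Let $e$ be the resulting rule with any offset, and let $t$ be a frame boundary. Sums of $\xi$, $\chi$, and $\Xi$ below are over the blocks beginning in $[0,t)$.

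*Table slots.* If the table is used in a block beginning at $s$, then $U^e(s)\le R\mathbf 1$. Hence $U^e(s+j)\le Q_s(j)$ after $j$ table slots. The backlog summed over table slots is therefore covered by the first term of $\Xi$.

*DRPC slots.* Divide these into maximal runs within frames. For a run that begins frame $k$, the first term in the bracket of Lemma 2(c) is at most $\phi_k$.

Every other run follows the last table slot of some block, say the block beginning at $s$. In that slot $r\le|U^e|\le M$, so the run starts with $r\le M+5$. If it starts inside the block, then $|U^e|>M$, and so $\hat Q_s>M$. If it starts at $s+L$, then $r\le|Q_s(L)|$. In both cases $r^2\le\xi(s)$ at the start of the run, and each block accounts for at most one run.

Let $n_D$ be the number of DRPC slots before $t$. By Lemma 2(c), the backlog summed over these slots is at most

$$C\Big[\sum\phi_k+\sum\xi(s)+\sum_{j<t}b(j)1_{[b(j)>K]}+Kn_D\Big]. \tag{13}$$

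*The number of DRPC slots.* In each frame, set aside the first complete block and all slots outside complete blocks. This removes at most $3L$ slots per frame. Any remaining block that contains a DRPC slot either has $\hat Q>M$ or begins with $|U^e|>R$. In the second case, consider the preceding block, which begins at some time $s$ in the same frame.

- If $|U^e(s)|\le R$, then $\hat Q_s>M$ or $|Q_s(L)|>R$.
- If $|U^e(s)|>R$, that block uses DRPC throughout. By Lemma 2(d), either $W(s+L)>R$ or its summed backlog is at least $L^{3/2}/2$.

Writing $n_F$ for the number of frames before $t$, we obtain

$$n_D\le3Ln_F+L\sum\chi(s)+\frac2{\sqrt L}\sum_{j<t}|U^e(j)|. \tag{14}$$

Combining the table slots with (13) and (14) gives

$$(1-\delta)\sum_{j<t}|U^e(j)|\le\sum\Xi(s)+C\sum_{j<t}b(j)1_{[b(j)>K]}+C\sum\phi_k+3CKLn_F. \tag{15}$$

Divide by $t$. The last two terms tend to zero, and the second has limit at most $\delta$.

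For each offset, $\frac1t\sum\Xi(s)$ converges with probability 1, by the ergodic theorem for the shift by $L$. That shift need not be ergodic. However, the $L$ limits add up to $\mathbb E\,\Xi(0)$, because the input is ergodic. Some offset therefore has limit at most $\mathbb E\,\Xi(0)/L$. For this offset, (12) and (15) give

$$\limsup_t\frac1t\sum_{j<t}|U^e(j)|\le\frac1{1-\delta}\Big(\frac{J^*+2\delta}{1-2\delta}+3\delta\Big).$$

Taking $\delta$ small proves the theorem. $\square$

### C. A Universal Policy for Unknown Statistics

List all rules as $e_1,e_2,\dots$, where $e_1$ is an additional rule that always uses DRPC. Insert copies of $e_1$ as needed so that the threshold $M$ of $e_i$ is at most $i$. The list depends only on the sets $\mathcal F(S)$.

*Universal Routing and Power Control (URPC) Policy:* Time is divided into stages $m=1,2,\dots$. Stage $m$ consists of $m^8$ frames of $m^3$ slots each, and it begins with scores $G_1=\dots=G_m=0$. In each of its frames:

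1) *Selection:* Draw $i\in\{1,\dots,m\}$ with probability proportional to $\exp\big(-G_i\sqrt{8\ln m}\,/m^{10}\big)$.

2) *Power Allocation and Routing:* Apply rule $e_i$ for the whole frame.

3) *Scoring:* For each $j\le m$, replay the observed input of the frame under rule $e_j$, starting from the actual backlog at the beginning of the frame. Add the total backlog of the replay, summed over the frame, to $G_j$.

The policy uses neither the input law nor $\eta$. Near time $t$, it solves the DRPC optimization problem $O(t^{1/12})$ times per slot.

**Theorem 2.** (*Optimal Policy for Unknown Statistics*) Suppose the input is stationary and ergodic and has a margin. Then $J^*<\infty$, and from every initial backlog URPC satisfies

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}|U(s)|\le J^*\ \text{ with probability 1},\qquad \limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|U(s)|\le J^*. \tag{16}$$

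By Definition 1, no causal policy can guarantee a smaller expected average from every initial backlog. The network is also stable in the sense of [1], since the long-run fraction of time with $|U|>u$ is at most $J^*/u$.

Each replay starts from a backlog left by the controller's own earlier choices. To apply Theorem 1, we must first show that these backlogs do little harm.

**Lemma 4.** (*Backlog at Frame Boundaries*) Let $\phi_k$ be computed from the actual backlog of URPC at the start of frame $k$. Along frame boundaries $t$, we have $\sum\phi_k=o(t)$ with probability 1. Moreover, $\sum\phi_k\le C'\sum_{s<t}b(s)$, where $C'$ depends only on $D$, $\eta$, and $U(0)$.

*Proof:* Let $m(s)$ be the stage containing slot $s$. Whichever rule is drawn, DRPC is used when $|U(s)|>m(s)$, and hence when $r(s)>m(s)$.

Let $h(s)\ge m(s)$ be nondecreasing, and put $\Psi(s)=\big((r(s)-h(s))^+\big)^2$. Write $r,h,b$ for the values at time $s$. If $r\le h$, then $\Psi(s+1)\le25\cdot1_{[r>h-5]}$. If $r>h$, then Lemma 2(a) and the inequality $r'\le r+(r'^2-r^2)/(2r)$ give $r(s+1)\le r+u$, where

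$$u=\min\{5,\ b/(2r)-\eta\}\in[-1,5].$$

In this case,

$$\Psi(s+1)\le(r-h+u)^2\le\Psi(s)-2\eta(r-h)+b+25.$$

Summing over both cases and using $b\ge25$, we obtain

$$2\eta\sum_{s<t}(r(s)-h(s))^+\le|U(0)|^2+2\sum_{s<t}b(s)1_{[r(s)>h(s)-5]}. \tag{17}$$

First take $h=m$. The right side of (17) is $O(t)$, and $m(s)\to\infty$. Hence the set of times with $r(s)>2m(s)$ has density zero. The sum of $b$ over any set of density zero is $o(t)$, as follows from $b\le K+b1_{[b>K]}$ and the ergodic theorem on letting $K\to\infty$.

Next take $h=7m$. Since $7m-5\ge2m$, (17) now shows that $\sum_{s<t}(r(s)-7m(s))^+=o(t)$. With $H(s)=8\sqrt D\,m(s)$, (6) gives

$$\sum_{s<t}(|U(s)|-H(s))^+\le\sum_{s<t}\Big[(|Y(s)|-m(s))^++\sqrt D\,(r(s)-7m(s))^+\Big]=o(t). \tag{18}$$

Consider frame $k$, in stage $m$. If $r_k<4H$, then $\phi_k\le16H^2=1024DF_k/m$, and these terms sum to $o(t)$. If $r_k\ge4H$, then $|U|-H\ge r_k/4$ in at least $\min\{r_k/2,F_k\}$ slots of the frame, because $|U|$ starts at or above $r_k$ and decreases by at most 1 per slot. So $\phi_k$ is at most 8 times the frame's contribution to the left side of (18).

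This proves the first claim. The second follows from the same estimates, with the indicator in (17) replaced by 1. $\square$

*Proof of Theorem 2:* We use the following bound for exponential weights [19, Corollary 4.2]. In each of $n$ rounds, one of $m$ actions is drawn with probability proportional to $\exp(-\sqrt{8\ln m/n}\cdot\text{its cumulative loss})$. Losses lie in $[0,1]$ and may depend on earlier draws. Then, with probability at least $1-p$, the total loss exceeds that of the best action by at most

$$\sqrt{(n/2)\ln m}+\sqrt{(n/2)\ln(1/p)}.$$

Condition on the input. All replays of a frame have the same initial backlog and the same arrivals, and at most one unit of data leaves the network per slot. In stage $m$, their summed backlogs therefore differ by at most $m^6$, however large the arrivals are. Subtracting the smallest sum and dividing by $m^6$ gives losses in $[0,1]$, and the selection step is the algorithm above with $n=m^8$.

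Let $\rho_m$ be the positive part of the difference between the actual summed backlog in stage $m$ and the least final score of that stage. Then $\rho_m\le m^{14}$ always, and $\rho_m\le3m^{10}\sqrt{\ln m}$ with probability at least $1-m^{-4}$. Stage $m$ ends at time $t_m\sim m^{12}/12$. Hence

$$\frac1{t_m}\sum_{i\le m}\rho_i\to0 \tag{19}$$

in $L^1$ and, by the Borel-Cantelli lemma, with probability 1.

The replays of a rule $e$ form the process $U^e$ of Theorem 1, with resets to the actual backlog. Every rule is a candidate in all but finitely many stages. By (19), with probability 1,

$$\sum_{s<t_m}|U(s)|\le\sum_{s<t_m}|U^e(s)|+o(t_m)\quad\text{for all rules }e\text{ simultaneously}.$$

Lemma 4 allows us to apply Theorem 1. Letting $\delta'\to0$ along a sequence proves the first part of (16) along the times $t_m$.

For the second part, compare with $e_1$. Lemmas 2(c) and 4 give

$$\sum_{s<t_m}|U(s)|\le\sum_{i\le m}\rho_i+C(C'+1)\sum_{s<t_m}b(s).$$

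After division by $t_m$, the right side converges in $L^1$. The time averages of $|U|$ are thus uniformly integrable, and the reverse Fatou lemma gives the bound in expectation along $t_m$. Since $t_{m+1}/t_m\to1$, both bounds extend to all $t$. $\square$

The gain over DRPC can be arbitrarily large even for constant inputs. Take two nodes, only one of which may transmit in a slot. Let the link rates be $\mu_{12}=1$ and $\mu_{21}=\sigma<1$, and let $1/4$ and $\sigma/4$ units arrive per slot at nodes 1 and 2. Alternating between the links shows that $J^*\le1$. Under DRPC, node 1 holds at least $1/4$ after the first slot, so node 2 transmits only when it holds at least $1/(4\sigma)$. The average backlog of DRPC is therefore at least $1/(4\sigma)-\sigma$.

### D. The Role of the Initial Backlog

The benchmark $J^*$ refers to the worst initial backlog. We now compare it with the optimum from the empty state. Let $J_\eta\in[0,\infty]$ be the value of $J(0)$ when the arrivals are raised to $A(t)+\eta\mathbf 1$.

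**Corollary 1.** (*Other Benchmarks*)

(a) For every stationary ergodic input with finite rates, URPC satisfies (16) with $J^*$ replaced by $\inf_{\eta>0}J_\eta$.

(b) If the input has a margin and every $\mathcal F(S)$ is convex, as when time sharing within a slot is allowed, then $J(x)=J^*$ for all $x$.

(c) The conclusion of (b) holds without convexity if the input is *iid* with interior rates and finite second moments, the arrivals are independent of the channel, and $\Pr[A(0)=0]>0$.

In cases (b) and (c), the expected average backlog of URPC thus converges to $J^*$, and no causal policy does better from any initial state.

*Proof:* (a) There is nothing to prove unless some $J_\eta$ is finite. In that case the input has a margin by Lemma 1(a). Starting from $x$, simulate a causal policy for the raised arrivals from the empty state, call its backlog $Q$, and offer its executed flows. Each entry of $(U-Q)^+$ then decreases by at least $\eta$ per slot until it reaches zero, where it stays. Hence $J^*\le J_\eta$.

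In (b) and (c), the comparison following (3) gives $J(0)\le J(x)$. It remains to prove the reverse inequality.

(b) Let $0<\theta<1$. Simulate any causal policy from the empty state, and simulate DRPC from $x/\theta$. Offer the combination of their executed flows with weights $1-\theta$ and $\theta$. By (2), the actual backlog is the same combination of the simulated backlogs. Lemma 2(b) gives $J(x)\le(1-\theta)J(0)+\theta\,\mathbb Eb(0)/(2\eta)$. Let $\theta\to0$.

(c) The input has a margin $\eta$ by Lemma 1(b). Fix $R>\mathbb Eb(0)/(2\eta)$. Interior rates imply that every node has a path to every destination, each link of which can have positive rate in some state of positive probability. Hence a fixed finite sequence of channel states and offers empties every backlog with $|U|\le R$, provided that no data arrives meanwhile.

Run DRPC until $|U|\le R$, which occurs by Lemma 2(b). Then attempt this sequence, offering nothing in any slot whose channel state differs from the planned one. If the attempt fails, repeat. Each attempt succeeds with at least a fixed positive probability, so the network empties at a finite stopping time $\tau$, after a number of attempts with finite mean.

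During an attempt, $r$ is bounded by a constant. By (6) and Lemma 2(b), the expected backlog summed before $\min\{\tau,t\}$ is

$$O\Big(1+\sum_{s<t}\mathbb E\big[b(s)1_{[\tau>s]}\big]\Big)=o(t).$$

From time $\tau$ on, follow any policy for the empty state. This gives $J(x)\le J(0)$. $\square$

## V. INPUTS WITHOUT A MARGIN

One might hope that Theorem 2 holds whenever the rates are interior and $J^*$ is finite. We show that no policy has this property. An exactly optimal policy must sometimes store large amounts of data at a relay for a small gain, and a general ergodic input can then disconnect that relay for a very long time.

**Theorem 3.** (*No Universal Policy Without a Margin*) There is a three-node network with the following property. Suppose a causal policy, started from the empty state, satisfies the expectation bound in (16) for every finite-state Markov modulated input with interior rates and bounded arrivals. Then there is a stationary ergodic input with interior rates, bounded arrivals, and $J^*<\infty$ on which this policy has

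$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|U(s)|=\infty.$$

*Proof:* We do not normalize the link rates in this example. Data arrives at node 1 for node 3, and node 2 is a relay. There are five channel states. In state ALL, every link has rate 1. In state NONE, every link has rate 0. In states $[12]$, $[23]$, and $[13]$, the named link has rate 1 and the others have rate 0.

The input is the stationary version of a sequence of independent *cycles*. With $n_k=4^k$, there are three kinds.

- An *idle cycle* is one slot of ALL.
- A *normal cycle of size $k$* has four phases of $n_k$ slots each, with states NONE, $[12]$, $[23]$, $[13]$.
- An *outage cycle of size $k$* has the same first two phases. These are followed by $n_k$ slots of $[13]$, then $\ell_k$ slots of NONE, then $n_k$ slots of $[23]$.

One unit of data arrives in each slot of the first phase of a cycle of size $k$, and there are no other arrivals. A cycle has size $k\ge1$ with probability $p_k$, and is otherwise idle. A cycle of size $k$ is an outage with probability $q_k\in(0,1)$. We will choose the $q_k$ in turn, and we set

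$$p_1=\frac1{32},\qquad p_{k+1}=\frac{p_kq_k}{32},\qquad \ell_k=\Big\lceil\frac{2^{-k}}{p_kq_k}\Big\rceil.$$

Since $p_k\le32^{-k}$, the mean cycle length is at most $1+\sum_kp_k(4n_k+q_k\ell_k)<3$. The stationary version therefore exists and is ergodic. The event $E$ that a cycle begins at time 0 has probability at least $1/3$.

The rates are interior, because the $[13]$ slots can carry all the traffic and the ALL slots add capacity on every link. A policy that never uses the relay incurs a summed backlog of at most $4n_k^2$ per cycle of size $k$, and it can clear any initial backlog in the ALL slots. Since $\sum_kp_kn_k^2<\infty$, we have $J^*<\infty$.

*Choice of $q_k$.* Form the input $\mathcal I_k$ by making all cycles of size greater than $k$ idle and all cycles of size $k$ normal. It depends only on $q_1,\dots,q_{k-1}$. It is finite-state Markov modulated, with interior rates and bounded arrivals.

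Label data by the cycle in which it arrived. The *cost* of a cycle is the backlog of its own data, summed over the cycle. Whether a cycle of a given size is an outage is independent of everything observed through its second phase. Hence, given the past, a cycle of size $j$ in $\mathcal I_k$ has expected cost at least $c_j$, defined as the minimum over the amount moved to the relay when the later phases are used at full rate. A policy that knows the law can attain $c_j$ in each cycle and clear its initial backlog in the ALL slots. Thus $J^*$ for $\mathcal I_k$ is at most $\sum_{j\le k}p_jc_j$ divided by the mean cycle length.

Call a cycle of size $k$ *cautious* if the relay holds less than $n_k/2$ of its data at the end of the second phase. In $\mathcal I_k$ it is optimal to move all $n_k$ units, leaving a backlog of 1 at the start of the last slot of the third phase. A cautious cycle has a backlog of at least $n_k/2\ge2$ in that slot and no smaller backlog in any other slot. It therefore costs at least $c_k+1$. By the assumed optimality, the expected number of cautious cycles of size $k$ before time $t$ is $o(t)$.

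Let $a_i$ be the probability under $\mathcal I_k$, given $E$, that the $i$th cycle of size $k$ is cautious. The $n$th such cycle occurs by time $O(n)$ with probability tending to 1, so $\frac1n\sum_{i\le n}a_i\to0$. The Abel means of $(a_i)$ then also tend to zero. Choose $q_k$ so that

$$\sum_{i\ge1}q_k(1-q_k)^{i-1}a_i\le\tfrac14. \tag{20}$$

*The final input.* Condition on $E$. Couple the final input with $\mathcal I_k$ by the replacements that define $\mathcal I_k$, and use the same seed for the policy in both. The outage marks of the cycles of size $k$ are independent of $\mathcal I_k$ and of the seed. Consider the first outage of size $k$. Each of the following events has probability at most $1/4$:

- The corresponding cycle is cautious under $\mathcal I_k$, by (20).
- A larger cycle occurs earlier, since $\sum_{j>k}p_j\le p_kq_k/31$.
- The outage cycle ends after time $T_k=\lceil12/(p_kq_k)\rceil$, by Wald's identity and Markov's inequality.

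If none of them occurs, the two runs agree through the second phase of that cycle. The relay then holds at least $n_k/2$ units for $\ell_k$ slots before $T_k$. Consequently,

$$\frac1{T_k}\sum_{s<T_k}\mathbb E|U(s)|\ge\frac13\cdot\frac14\cdot\frac{n_k\ell_k}{2T_k}\ge\frac{2^k}{312},$$

which tends to infinity. $\square$

## VI. CONCLUSIONS

We have shown that, for stationary ergodic inputs with a margin, not knowing the statistics costs nothing in the long-run average backlog that can be guaranteed from every initial state. One policy replaces the bound of [1] by the optimum $J^*$ for all such inputs. Under time sharing, and for *iid* inputs satisfying the conditions of Corollary 1(c), this is the optimum from each individual initial state. Interior rates and a finite optimum alone do not suffice for any policy.

The guarantee is asymptotic. URPC is centralized and may need a very long time to reach a good rule. Without a margin, we make no claim about it, not even stability. Convergence rates under mixing assumptions, and smaller families of rules suited to particular channel models, remain to be developed.

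## APPENDIX

*Proof of Lemma 1:* (a) Average over the seed of the policy. The backlog and the net service $d(s)\in\mathcal D(S(s))$ become functions of the input, and

$$U(s+1)=U(s)+A(s)+\eta\mathbf 1-d(s).$$

Let $U^s(t)$ and $d^s(t)$ be their values at time $t$ when the policy is started from the empty state at time $t-s$. Define the stationary sequences

$$X_n(t)=\frac1n\sum_{s<n}U^s(t),\qquad d_n(t)=\frac1n\sum_{s<n}d^s(t)\in\mathcal D(S(t)).$$

Then

$$X_n(t+1)+\frac1nU^n(t+1)=X_n(t)+A(t)+\eta\mathbf 1-d_n(t). \tag{21}$$

By hypothesis, $\mathbb E|X_n(0)|$ is bounded along a subsequence. Since $\mathbb E|U(s)|$ starts at zero and increases by at most $|\lambda|+D\eta$ per slot, we have $\mathbb E|U(n)|=O(\sqrt n)$ along this subsequence. The second term of (21) therefore tends to zero in $L^1$.

Komlós's theorem [20] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge with probability 1 to an integrable limit, and that the same holds for every further subsequence. Apply it to the entries of $(X_n(0),d_n(0))$. We obtain stationary limits $X(t)\ge0$ and $d^*(t)\in\mathcal D(S(t))$, with $X(0)$ integrable and

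$$X(t+1)=X(t)+A(t)+\eta\mathbf 1-d^*(t).$$

Each sum in (5) equals $X_q(t)-X_q(s)$. Hence $Y\le X$.

For (b) and (c), use (4), and take $d^*(t)=d_{S(t)}$ and $\eta=\epsilon/2$. For a fixed queue $q$, the summands $z(j)$ in (5) have mean $-\eta$.

(b) Let $\omega(j)$ be the modulating chain, which has a single state in the *iid* case. Solving Poisson's equation for this chain gives

$$z(j)=-\eta+\zeta(j)+g(\omega(j))-g(\omega(j+1)),$$

where $g$ is bounded and $\zeta$ is a stationary, square integrable martingale difference sequence. Let $V(0)=0$ and $V(j+1)=(V(j)+\zeta(j)-\eta)^+$. Then

$$\mathbb EV(j+1)^2\le\mathbb EV(j)^2-2\eta\,\mathbb EV(j)+\mathbb E\zeta(0)^2+\eta^2,$$

so the time averages of $\mathbb EV(j)$ are bounded. By stationarity, $\mathbb EV(j)$ increases to the mean of $\sup_{s\le0}\sum_{i=s}^{-1}(\zeta(i)-\eta)$, which is therefore finite. The variable $Y_q(0)$ exceeds this supremum by at most $2\max|g|$.

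(c) Let $a$ bound $|z(j)|$, and put $Z_k=\sum_{j=-k}^{-1}z(j)$. To reach a height $y$, the sequence $Z_k$ must be positive for at least $y/a$ values of $k$. Hence $\mathbb EY_q(0)\le a\sum_k\Pr[Z_k>0]$. The event $Z_k>0$ requires an empirical rate or frequency to deviate from its mean by a fixed amount, so the series converges. $\square$

*Gaussian Fading:* Let $S(t)$ be a quantization of a stationary Gaussian vector process whose covariances are $O(t^{-\alpha})$ for some $0<\alpha<1$, with cell boundaries of probability zero. This includes Rayleigh fading with the usual Bessel autocorrelation, for which $\alpha=1/2$. Let the arrivals be bounded, *iid*, and independent of the channel, with interior rates. The input is mixing and hence ergodic.

The indicator of each cell lies between two Lipschitz functions whose means are arbitrarily close. The covariance matrix of $t$ consecutive samples has norm $O(t^{1-\alpha})$. Gaussian concentration for Lipschitz functions therefore bounds the deviation probabilities of the channel frequencies by $O(e^{-ct^\alpha})$ for some $c>0$. Hoeffding's inequality covers the arrivals, so Lemma 1(c) applies.
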